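# Stability of SIS Spreading with Phase-Type Times: A Short Proof by Counting Generations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogura and Preciado gave spectral conditions under which susceptible-infected-susceptible (SIS) spreading on a finite undirected graph dies out exponentially fast. In their setting, either the recovery times or the times between transmissions are phase-type, and the others are exponential. Their proof encodes the process by stochastic differential equations with jumps. We give a short proof of all four of their stability theorems, including the decay rates. We weight each infection by an exponential function of its starting time, and bound the expected weight of successive generations by a geometric series. The two scalar criteria follow without irreducibility or phase-type assumptions, provided that the recovery time has a finite exponential moment. The two matrix criteria follow from one determinant identity.

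## I. Introduction

A basic question about an epidemic or a rumor on a network is whether it disappears quickly. For the Markovian SIS model, this happens when the ratio of the infection rate to the recovery rate is below the reciprocal of the largest adjacency eigenvalue [1].

Observed transmission and recovery times are often not exponential. For general distributions, Cator, van de Bovenkamp, and Van Mieghem [2] derived a mean-field threshold in which that ratio is replaced by the mean number of transmission attempts per infectious period. Ogura and Preciado [3] proved the corresponding stability criteria for the exact process when one distribution is phase-type and the other is exponential, under irreducibility and positivity assumptions. They later bounded the decay rate when both distributions are phase-type [4]. Both papers represent the hidden phases by vector-valued stochastic differential equations, verify that these equations reproduce the model, and then estimate their moments. In [3], the scalar criteria are deduced from the matrix criteria by Perron–Frobenius theory.

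In this paper, we prove the theorems of [3] without tracking the phases. The probabilistic part is a single first-moment estimate, Proposition 2.4, which holds for arbitrary distributions. It replaces the stochastic differential equations, their verification, and the comparison principle. Perron–Frobenius theory is not needed.

The ideas behind this estimate are classical. Draief, Ganesh, and Massoulié [5] bounded the size of an SIR epidemic by summing powers of the adjacency matrix. The exponential weight is the one that defines the Malthusian parameter of a general branching process [6]. Branching bounds were used for renewal contact processes in [7]. Garcia, Luiz, and Machado [8] count chains of infections to prove extinction on $\mathbb Z^d$ with deterministic recovery times, and they also use clocks indexed by infection episodes, as we do. Our contribution is the short derivation of the results of [3] from these ideas.

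Section II describes the model and proves the estimate. Sections III and IV treat exponential transmission times and exponential recovery times, respectively. Section V gives an example.

### A. Mathematical Preliminaries

Let $A=[a_{ij}]$ be the adjacency matrix of an undirected graph on $\{1,\dots,n\}$. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_\Lambda$ for the indicator vector of a set $\Lambda$, $\|\cdot\|$ for the Euclidean norm, and $\otimes$ for the Kronecker product. Inequalities between vectors or matrices are entrywise.

For a square matrix $M$, let $\eta(M)$ be the largest real part of an eigenvalue. The matrix is *Hurwitz stable* if $\eta(M)<0$, and *Metzler* if it has no negative entry off the diagonal. If $C$ is symmetric and nonnegative, then $\eta(C)$ is an eigenvalue of $C$. It also equals the operator norm of $C$, because $|x^\top Cx|\le |x|^\top C|x|\le\eta(C)\|x\|^2$.

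The following lemma is needed only for the matrix criteria.

**Lemma 1.1.** *Let $S\in\mathbb R^{p\times p}$ be Metzler, let $b,\phi\in\mathbb R^p$ be nonnegative, and let $C$ be symmetric and nonnegative. If $z>\eta\big(I\otimes S^\top+C\otimes(\phi b^\top)\big)$, then*

$$z>\eta(S)\qquad\text{and}\qquad \eta(C)\,\phi^\top(zI-S)^{-1}b<1 .$$

*Proof.* Take $u\ne0$ with $Cu=\eta(C)u$, and put $M=S+\eta(C)\,b\phi^\top$. The matrix in the hypothesis maps $u\otimes x$ to $u\otimes M^\top x$, so $z>\eta(M)$.

Choose $c$ with $0\le S+cI\le M+cI$. Comparing the exponential series of these two matrices gives $0\le e^{(S-zI)t}\le e^{(M-zI)t}$ for $t\ge0$. The right side tends to zero, so $z>\eta(S)$.

Both determinants in the rank-one identity

$$\det(zI-M)=\det(zI-S)\,\big(1-\eta(C)\,\phi^\top(zI-S)^{-1}b\big)$$

are now positive, since a monic real polynomial is positive to the right of all its real roots. Hence the last factor is positive. ∎

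## II. SIS Model with General Transmission and Recovery Times

Let $R$ be a positive random variable. Independently of $R$, let $T_1<T_2<\cdots$ be the partial sums of i.i.d. positive *inter-renewal times*. We use the model of [3], with the random times labeled by the infections that use them.

**Definition 2.1.** Assign to each node $i$ and each integer $r\ge1$ an independent copy $\big(R^{i,r},(T^{i,r}_\ell)_{\ell\ge1}\big)$ of $\big(R,(T_\ell)_{\ell\ge1}\big)$, called the *mark* of $(i,r)$. The *SIS model* evolves as follows.

- D1) If node $i$ becomes infected for the $r$th time at time $\tau$, it stays infected on $[\tau,\tau+R^{i,r})$ and then recovers. We call this period *episode* $(i,r)$.
- D2) The episode transmits to all neighbors of $i$ at each time $\tau+T^{i,r}_\ell$ with $T^{i,r}_\ell<R^{i,r}$. A susceptible recipient becomes infected, and an infected recipient is unaffected.
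- D3) The nodes of a given set $\Lambda$ become infected at time $0$. All other infections arise from D2.

At simultaneous events, recoveries are applied first. Let $p_i(t)$ be the probability that $i$ is infected at time $t$, and let $p(t)=(p_i(t))_{i}$. The infection-free equilibrium is *exponentially stable* if, for every $\Lambda$, we have $\|p(t)\|=O(e^{-st})$ for some $s>0$.

Almost surely $\sum_rR^{i,r}=\infty$ and $T_\ell^{i,r}\to\infty$ as $\ell\to\infty$. A bounded time interval therefore contains finitely many events, and the model is well defined.

Write $f(z)=E[e^{-zT_1}]$, so that $f(0)=1$ and $0<f(z)<1$ for $z>0$. The two criteria of [2] studied in [3] are

$$\eta(A)<\frac1{\beta E[R]} \tag{1}$$

when $T_1$ is exponential with rate $\beta$, and

$$\eta(A)<\frac{1-f(\delta)}{f(\delta)} \tag{2}$$

when $R$ is exponential with rate $\delta$.

A variable $X$ has the *phase-type distribution* $(\phi,S)$ if it is the absorption time of a finite continuous-time Markov chain with initial law $\phi$ on the transient states and subgenerator $S$ on those states. The matrix $S$ is Metzler and Hurwitz stable, and $v=-S\mathbf 1$ is nonnegative. The tail of $X$ is $\phi^\top e^{St}\mathbf 1$ and its density is $\phi^\top e^{St}v$ [9, Ch. III]. Integrating gives, for $z>\eta(S)$,

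$$\int_0^\infty e^{-zt}\Pr(X>t)\,dt=\phi^\top(zI-S)^{-1}\mathbf 1,\qquad E[e^{-zX}]=\phi^\top(zI-S)^{-1}v. \tag{3}$$

In particular, $E[e^{sX}]<\infty$ for $s<-\eta(S)$. The two settings of [3] are the following.

**Assumption 2.2.** $T_1$ is exponential with rate $\beta$, and $R$ has the phase-type distribution $(\phi,S)$.

**Assumption 2.3.** $R$ is exponential with rate $\delta$, and $T_1$ has the phase-type distribution $(\phi,S)$.

### A. Counting Infections by Generation

This subsection uses neither assumption. For $s\ge0$, define

$$g(s)=E\Big[\sum_{\ell:\,T_\ell<R}e^{sT_\ell}\Big].$$

Thus $g(0)$ is the mean number of transmissions from one episode to one neighbor.

**Proposition 2.4.** *Let $s\ge0$. Suppose that $E[e^{sR}]$ and $g(s)$ are finite and that $g(s)\eta(A)<1$. Then, for all $t\ge0$,*

$$\|p(t)\|\le\frac{E[e^{sR}]\sqrt{|\Lambda|}}{1-g(s)\eta(A)}\;e^{-st}.$$

*Proof.* The initial episodes form generation $0$. Every other episode has a parent, namely the episode whose transmission started it, with ties resolved in favor of the smallest node. Its generation is one more than that of its parent.

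Put $W_k^{i,r}=e^{s\tau}$ if episode $(i,r)$ occurs, starts at time $\tau$, and belongs to generation $k$. Otherwise put $W^{i,r}_k=0$. The model does not consult the mark of an episode until that episode has started. Hence $W_k^{i,r}$ is a function of the other marks and is independent of the mark of $(i,r)$. Let $w_k$ be the vector with entries $\sum_rE[W_k^{i,r}]$, so that $w_0=\mathbf 1_\Lambda$.

Distinct episodes of generation $k+1$ at node $i$ are started by distinct transmissions from episodes of generation $k$ at neighbors of $i$. Therefore

$$\sum_r W_{k+1}^{i,r}\le\sum_{j,r}a_{ij}\,W_k^{j,r}\sum_{\ell:\,T^{j,r}_\ell<R^{j,r}}e^{sT_\ell^{j,r}}. \tag{4}$$

All terms are nonnegative, so taking expectations gives $0\le w_{k+1}\le g(s)Aw_k$. By induction, $\|w_k\|\le(g(s)\eta(A))^k\sqrt{|\Lambda|}$.

If $i$ is infected at time $t$, then one of its episodes ends after $t$, and so

$$e^{st}\le\sum_{k,r}W_k^{i,r}e^{sR^{i,r}}.$$

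Taking expectations gives $e^{st}p(t)\le E[e^{sR}]\sum_kw_k$. Now take norms and sum the geometric series. ∎

**Corollary 2.5.** *If $E[e^{aR}]<\infty$ for some $a>0$ and $g(0)\eta(A)<1$, then the infection-free equilibrium is exponentially stable.*

*Proof.* Markov's inequality gives $\Pr(R>t)\le E[e^{aR}]e^{-at}$. For $0\le s<a$, conditioning on $T_\ell$ then gives

$$g(s)\le E[e^{aR}]\sum_{\ell\ge1}f(a-s)^\ell<\infty .$$

By dominated convergence, $g(s)\to g(0)$ as $s\downarrow0$. Proposition 2.4 therefore applies for small $s>0$. ∎

The moment condition is necessary for exponential stability, because $p_i(t)\ge\Pr(R>t)$ for $i\in\Lambda$.

**Remark 2.6.** In the model of [4], a mark contains a separate renewal sequence for each neighbor. The inner sum in (4) then runs over the sequence directed at $i$, and its mean is still $g(s)$. All our results therefore hold for that model too.

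## III. Exponential Transmission Times

If $T_1$ is exponential with rate $\beta$, then the $T_\ell$ form a Poisson process independent of $R$. Hence

$$g(s)=\beta\int_0^\infty e^{st}\Pr(R>t)\,dt. \tag{5}$$

The first theorem is [3, Theorem 3.2], together with the decay rate of [3, Remark 3.4].

**Theorem 3.1.** *Under Assumption 2.2, suppose that*

$$\mathcal A_\beta=I\otimes S^\top+\beta A\otimes(\phi\mathbf 1^\top)$$

*is Hurwitz stable. Then the infection-free equilibrium is exponentially stable, and $\|p(t)\|=O(e^{-st})$ whenever $0<s<-\eta(\mathcal A_\beta)$.*

*Proof.* Apply Lemma 1.1 with $C=\beta A$, $b=\mathbf 1$, and $z=-s$. By (3) and (5), its conclusions give $E[e^{sR}]<\infty$, $g(s)<\infty$, and $g(s)\eta(A)<1$. Proposition 2.4 completes the proof. ∎

The next theorem contains [3, Theorem 3.3], where $R$ is phase-type, $A$ and $S$ are irreducible, and $\phi$ is positive.

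**Theorem 3.2.** *Suppose that $T_1$ is exponential with rate $\beta$ and that $E[e^{aR}]<\infty$ for some $a>0$, as is the case under Assumption 2.2. Then (1) implies exponential stability of the infection-free equilibrium.*

*Proof.* By (5), $g(0)=\beta E[R]$. Apply Corollary 2.5. ∎

## IV. Exponential Recovery Times

If $R$ is exponential with rate $\delta$ and $0\le s<\delta$, then $E[e^{sR}]<\infty$ and

$$g(s)=\sum_{\ell\ge1}E\big[e^{sT_\ell}e^{-\delta T_\ell}\big]=\frac{f(\delta-s)}{1-f(\delta-s)}. \tag{6}$$

The following is [3, Theorem 4.2], together with its decay rate.

**Theorem 4.1.** *Under Assumption 2.3, suppose that*

$$\delta>\delta_1:=\eta\big(I\otimes S^\top+(A+I)\otimes(\phi v^\top)\big).$$

*Then the infection-free equilibrium is exponentially stable, and $\|p(t)\|=O(e^{-st})$ whenever $0<s<\delta-\delta_1$.*

*Proof.* Lemma 1.1 with $C=A+I$ and $b=v$, combined with (3), shows that

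$$(1+\eta(A))f(z)<1\qquad\text{for all }z>\delta_1 .$$

This inequality fails at $z=0$, so $\delta_1\ge0$ and $s<\delta$. At $z=\delta-s$, it reads $g(s)\eta(A)<1$ by (6). Proposition 2.4 completes the proof. ∎

The last theorem contains [3, Theorem 4.3], where $T_1$ is phase-type, $A$ is irreducible, and $v$ is positive.

**Theorem 4.2.** *Suppose that $R$ is exponential with rate $\delta$. For any distribution of $T_1$ on $(0,\infty)$, condition (2) implies exponential stability of the infection-free equilibrium.*

*Proof.* By (6), $g(0)=f(\delta)/(1-f(\delta))$. Apply Corollary 2.5. ∎

**Remark 4.3.** The same argument proves the later bound [4, Theorem V.2]. Let $T_1$ and $R$ have phase-type distributions $(\phi,S)$ and $(\psi,Q)$, and put

$$B=(S+v\phi^\top)\otimes I+I\otimes Q,\qquad \pi=\phi\otimes\psi,\qquad b=v\otimes\mathbf 1 .$$

Up to the order of the Kronecker factors, the matrix in [4] is $\mathcal A=I\otimes B^\top+A\otimes(\pi b^\top)$. Let $0<s<-\eta(\mathcal A)$. Lemma 1.1 gives $-s>\eta(B)$ and $\eta(A)\,\pi^\top(-sI-B)^{-1}b<1$.

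Since $(S+v\phi^\top)\mathbf 1=0$, every eigenvalue of $Q$ is an eigenvalue of $B$. Hence $E[e^{sR}]<\infty$. The renewal density of $(T_\ell)$ is $\phi^\top e^{(S+v\phi^\top)t}v$ [9, Ch. III], and its product with $\Pr(R>t)$ is $\pi^\top e^{Bt}b$. Thus $g(s)=\pi^\top(-sI-B)^{-1}b$, and Proposition 2.4 yields $\|p(t)\|=O(e^{-st})$.

## V. An Example

Let $R$ be exponential with rate $\delta$, and let $T_1$ have the gamma distribution with shape $\alpha>0$ and mean one. Then $f(z)=(1+z/\alpha)^{-\alpha}$, and (2) becomes

$$\delta>\delta_*:=\alpha\big((1+\eta(A))^{1/\alpha}-1\big).$$

The mean-field threshold for gamma transmission times was studied in [10]. For the exact process, (6) and Proposition 2.4 give $\|p(t)\|=O(e^{-st})$ whenever $0<s<\delta-\delta_*$. When $\alpha$ is not an integer, $f$ is not rational, so $T_1$ is not phase-type. The bound applies directly, without fitting a phase-type approximation.

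## VI. Conclusion

The four stability theorems of [3] follow from one geometric series over generations of infections, together with a determinant identity for the matrix criteria. The distributions enter the estimate only through $g(s)$ and $E[e^{sR}]$. As in [3], the criteria are sufficient conditions. They are not necessary in general, since (4) also counts transmissions to nodes that are already infected.
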